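\documentclass[twoside]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cF{{\mathcal F}}
\def\cT{{\mathcal T}}
\def\ve{{\bf e}}
\def\fg{{\mathfrak g}}
\def\fB{{\mathfrak B}}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}

\title{Hidden Markov or Rigid:\\ A Dichotomy for Generic Quantum Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
A quantum random walk on $n\ge2$ vertices with a coin of dimension
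$d\ge2$, whose position is measured after every step, is parametrized by
a unitary matrix $U\in U(nd)$. Linear algebra decides whether a second,
given model emits the same process. It does not tell which such models
exist. We prove a dichotomy for the stationary process of Haar-almost
every $U$. Either it is a hidden Markov process with finitely many
states, or the walk is \emph{rigid}: every irreducible hidden quantum
Markov model of the process, of whatever finite dimension, contains the
blocks of $U$ or of its complex conjugate as a tensor factor, up to a
linear change of coordinates depending on the last symbol. The first case
occurs precisely when the process forgets its past at a uniform
exponential rate. Hence, when finite classical memory is free, exact
generation of the process needs either no quantum memory or all $d$
dimensions. Rigidity holds on a nonempty open set for all $n,d\ge2$, and
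with probability tending to one for fixed $d$ and $n\to\infty$. The
hidden Markov case holds on a nonempty open set when $d=n$.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Suppose that each parametrization $P$ in some class gives rise to a
stochastic process $p_P$. An observer of the process can learn at most
the fibre
\begin{equation}
\{P'\mid p_{P'}=p_P\}.
\end{equation}
One would like to \emph{test} whether two parametrizations lie in the
same fibre, and one would like to \emph{describe} the fibre. For
\emph{hidden Markov processes (HMPs)} these questions go back to
Blackwell and Koopmans \cite{BK57} and Gilbert \cite{Gilbert59}. Petrie
\cite{Petrie69} settled the generic case for a fixed number of states,
and Ito, Amari and Kobayashi \cite{IAK92} the general case.

Faigle and Sch\"onhuth \cite{FS08} brought \emph{quantum random walks
(QRWs)} \cite{AAKV01}, measured after every step, into this setting. They
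gave one polynomial-time equivalence test that serves both HMPs and QRWs,
and they later examined in what sense a QRW has hidden states
\cite{FS16}. Both classes are contained in that of \emph{hidden quantum
Markov models (HQMMs)} \cite{MBW10}. Riechers and Elliott \cite{RE25}
give an equivalence test for HQMMs and bound the dimension of any HQMM of
a process from below by the square root of its Hankel rank. A test,
however, needs both models as input. It does not say whether a given QRW
has a classical model, or what its other quantum models look like when
their size is not bounded in advance.

Earlier answers to these questions are of three kinds. First, there are
existence criteria in terms of invariant cones, polyhedral ones for HMPs
\cite{Heller65} and semidefinite representable ones for HQMMs
\cite{MW16}. They have been used to construct particular quantum
processes without a finite classical model, and particular processes of
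finite rank without a finite quantum model \cite{MW16,FLW22}. Second,
there are uniqueness theorems which assume that the entire \emph{quantum}
output state is known \cite{GK15}. Third, there are self-testing results
for single quantum devices, which let the experimenter choose inputs and
assume a bound on the dimension \cite{MTB19,NMKG24}. The processes of
QRWs are also Kusuoka measures \cite{Szczepanek21}, and Morris
\cite{Morris18} characterizes equality of two such measures through the
spectral radii of matrix products. We know of no earlier description of
all finite-dimensional models of a generic quantum process from its
classical output alone.

We give one, except for those walks whose process has a finite classical
model, and we identify these walks as well. Let $\Sigma$ have $n$
symbols, and cut $U\in U(nd)$ into $d\times d$ blocks $U_{ba}$,
$a,b\in\Sigma$. The stationary process of the walk is
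\begin{equation}
\label{eq.pU}
p_U(a_0a_1\ldots a_t)=\frac1{nd}\,
\bigl\|U_{a_ta_{t-1}}\cdots U_{a_1a_0}\bigr\|_F^2 ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. An HQMM is a finite family of
operators $K_{a,i}$ on a finite-dimensional Hilbert space with
$\sum_{a,i}K_{a,i}^*K_{a,i}=I$. The symbol $a$ is emitted and the index
$i$ stays hidden. The model is \emph{irreducible} if the $K_{a,i}$ have
no nontrivial common invariant subspace. Put $H_a=\sum_i\ran K_{a,i}$,
the space in which the memory lies after $a$ has been emitted.

\begin{theorem}
\label{t.main}
Let $n,d\ge2$. For Haar-almost every $U\in U(nd)$ exactly one of the
following holds.
\begin{itemize}
\item[(C)] $p_U$ is an HMP with finitely many hidden states.
\item[(Q)] An irreducible HQMM of any finite dimension has the stationary
process $p_U$ if and only if it has the following form, for $A=U$ or for
$A=\bar U$. There are nonzero spaces $N_a$, linear isomorphisms
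$J_a:\C^d\otimes N_a\to H_a$ and linear maps $L_{ba,i}:N_a\to N_b$ such that
\begin{equation}
\label{eq.form}
K_{b,i}\,J_a=J_b\,(A_{ba}\otimes L_{ba,i})\qquad\text{for all }a,b,i,
\end{equation}
and the sums
$\sum_{i_1,\ldots,i_t}\|L_{a_ta_{t-1},i_t}\cdots L_{a_1a_0,i_1}\|^2$ lie
between two positive constants that do not depend on the word
$a_0\ldots a_t$.
\end{itemize}
For almost every $U$, moreover, (C) holds if and only if there are
$C<\infty$ and $\vartheta<1$ with
\begin{equation}
\label{eq.forget}
|p_U(v\mid w'w)-p_U(v\mid w)|\le C\vartheta^{|w|}
\qquad\text{for all words }w',w,v.
\end{equation}
\end{theorem}

In case (Q) the law of a single sequence of classical symbols certifies
the coin and its dynamics. No inputs are chosen, and the memory of the
competing model is only assumed to be finite-dimensional. Irreducibility
is no real restriction, since the statement applies to each irreducible
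part that a model occupies in the long run (Lemma~\ref{l.reduce}).
Both cases occur with positive probability.

\begin{theorem}
\label{t.occur}
\begin{itemize}
\item[(a)] For all $n,d\ge2$, (Q) holds for every $U$ in some nonempty
open subset of $U(nd)$.
\item[(b)] For fixed $d\ge2$, the Haar probability of (Q) tends to $1$ as
$n\to\infty$.
\item[(c)] For $d=n\ge2$, (C) holds for every $U$ in some nonempty open
subset of $U(nd)$.
\end{itemize}
\end{theorem}

We draw two consequences for almost every $U$. When any finite amount of
classical memory is free, the least quantum memory that generates $p_U$
exactly has dimension $1$ or $d$, never anything in between
(Corollary~\ref{c.memory}). Among QRWs of the same size, $p_U$ determines
$U$ up to unitary changes of the coin bases, phases of the blocks and
complex conjugation (Corollary~\ref{c.ident}).

\begin{remark}
Finiteness of the memory is essential, because every process has a
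classical model that stores its whole past. The factor $N_a$ is needed as
well: a model may carry an unrelated register, or run ahead and buffer
its output. Finally, ``almost every'' cannot be replaced by ``every''. If
$U$ satisfies (Q), then the walk with blocks $U_{ba}\otimes I_2$ has the
same process and satisfies neither (C) nor (Q).
\end{remark}

\begin{remark}
As in \cite{FS08}, no locality condition is imposed on $U$. This is the
situation on a complete graph with loops. Walks on sparser graphs form a
null set in $U(nd)$ and are not covered. Theorem~\ref{t.main} has a
counterpart for the repeated application of a generic measurement with
one Kraus operator per outcome, which we prove at the same time
(Theorem~\ref{t.graph}).
\end{remark}

\subsection{Organization of Sections}

Section~\ref{sec.param} fixes the parametrizations.
Section~\ref{sec.generic} lists the genericity conditions and shows that
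they hold almost everywhere. Section~\ref{sec.dominated} treats the walks
with a uniform singular value gap, which turn out to be those of case
(C). Section~\ref{sec.models} contains the main argument. To any model of
the process we attach the semigroup of all $d\times d$ matrices which the
model is able to imitate. Since the model is finite-dimensional, this
semigroup is semialgebraic and therefore has interior points. If these
allow a certain cancellation, the model factorizes. If they do not, the
walk has a uniform gap.

\section{Parametrizations and Their Processes}
\label{sec.param}

We write $M_d$ for the complex $d\times d$ matrices, $\Ad g$ for the map
$X\mapsto gXg^*$, and CP for ``completely positive''. Covectors are row
vectors. The notation $f\asymp g$ means that $f/g$ lies between two
positive constants, which may depend on the models but not on the word or
matrix that is being varied.

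\subsection{Hidden Markov Processes and Hidden Quantum Markov Models}

An HMP is a function of a Markov chain with finitely many states. An HQMM
$(K_{a,i})$ with initial density matrix $\rho_0$ has the process
\begin{equation}
p(a_1\ldots a_t)=\tr\Phi_{a_t}\cdots\Phi_{a_1}(\rho_0),
\qquad \Phi_a=\textstyle\sum_i\Ad K_{a,i}.
\end{equation}
It has \emph{quantum memory} $k$ if its space is $\C^k\otimes\C^m$ for
some $m$ and every $K_{a,i}$ has the form $B\otimes\ve_{s'}\ve_s^*$. The
second factor is then a classical register, and all $K_{a,i}$ have rank
at most $k$. HMPs are the processes of HQMMs with quantum memory $1$.

\subsection{Quantum Random Walks}

The QRW with evolution $U$ and initial wave function $\psi_0$ is the HQMM
on $\C^d\otimes\C^\Sigma$ with $\rho_0=\psi_0\psi_0^*$ and the operators
$P_aU$, where $P_a$ projects onto $\C^d\otimes\ve_a$ \cite{FS08}. The
state $I/nd$ is stationary and yields (\ref{eq.pU}).

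It is convenient to let transitions be the outputs. We work with two
directed graphs. The first has vertex set $\Sigma$ and an edge $a\to b$
for all $a,b$. The second has one vertex and $n$ edges. In both we fix a
vertex $o$. A \emph{loop} is a closed path at $o$, possibly empty. Paths
$w=e_1\ldots e_t$ are written in temporal order.

A \emph{model} on the graph consists of finite-dimensional Hilbert spaces
$H_a$ and finitely many operators $K_{e,i}:H_a\to H_b$ for each edge
$e:a\to b$, such that $\sum K_{e,i}^*K_{e,i}=I$, summed over the edges
leaving any given vertex and over $i$. It is \emph{irreducible} if it has
no nontrivial invariant family of subspaces. A \emph{lift} $\hat w$ of a
path $w$ attaches an index $i$ to each of its edges, and $\sum_{\hat w}$
is the sum over the lifts of $w$. We put
\begin{equation}
K_{\hat w}=K_{e_t,i_t}\cdots K_{e_1,i_1},\qquad
\Phi_w=\textstyle\sum_{\hat w}\Ad K_{\hat w}.
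\end{equation}
A \emph{stationary state} is a family $\rho_a\ge0$ of total trace one
which is fixed by $\Phi=\sum_e\Phi_e$. Its process is
$p(w)=\tr\Phi_w(\rho_a)$, where $a$ is the initial vertex of $w$.

A \emph{walk} is a model with $H_a=\C^d$ and a single invertible operator
$A_e$ on each edge. We write $A_w=A_{e_t}\cdots A_{e_1}$ and denote its
stationary state by $(r_a)$. On the first graph we consider the walks
with $A_{a\to b}=U_{ba}$, $U\in U(nd)$. On the second graph the $A_e$ are
the blocks of an $nd\times d$ matrix with orthonormal columns. Each of
these two \emph{parameter spaces} is a connected real-analytic manifold
with a natural invariant measure.

\begin{lemma}
\label{l.ergodic}
An irreducible model has a unique stationary state $\rho$. It is positive
definite, and the Ces\`aro averages of the powers of $\Phi$ converge to
$X\mapsto(\tr X)\rho$. The process $p$ is ergodic, so every stationary
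process $p'\le Cp$ equals $p$. Also
$p(w)\asymp\sum_{\hat w}\|K_{\hat w}\|^2$.
\end{lemma}

\Pf This is standard. The supports of a stationary state form an
invariant family, so the state is definite. Two different stationary
states would give a singular, nonzero, stationary $\rho-t\rho'\ge0$.
Limit points of Ces\`aro averages of positive inputs are stationary, which
gives the convergence. Applied to $\Phi_v(\rho)$, it shows that $p$ is
mixing on average, that is, ergodic. The last claim follows from
$\rho>0$.\qed

\subsection{The Equivalence Problem}

We study the equivalence problem in the following form.

\bigskip\hrule
\begin{center}{\bf Description of an Equivalence Class}\end{center}
\vspace{-1ex}
Given an irreducible walk with process $p$, find all irreducible models,
of any finite dimension, whose stationary process is $p$.
\medskip\hrule\bigskip

The next lemma shows that this covers arbitrary HQMMs and arbitrary
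initial states.

\begin{lemma}
\label{l.reduce}
Suppose that the blocks of $U$ form an irreducible walk.
\begin{itemize}
\item[(a)] Let an HQMM generate $p_U$, or the process of the QRW with any
initial wave function. Let $\bar\rho$ be the time average of its states.
Then the support of $\bar\rho$ is invariant, and the restriction of the
HQMM to each minimal nonzero invariant subspace of it is an irreducible
HQMM with stationary process $p_U$.
\item[(b)] For an irreducible HQMM, the spaces $H_a=\sum_i\ran K_{a,i}$
and the operators $K_{a\to b,i}=K_{b,i}|_{H_a}$ form an irreducible model
on the first graph with the same stationary process.
\end{itemize}
\end{lemma}

\Pf (a) By Lemma~\ref{l.ergodic} the time average of the process of the
QRW is $p_U$ for every $\psi_0$. So the stationary state $\bar\rho$
generates $p_U$. The stationary state of the restriction is at most
$C\bar\rho$, so its process is at most $Cp_U$ and hence equals $p_U$.

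(b) If $(W_a)$ is a nonzero invariant family, then $\sum_aW_a$ is
invariant under all $K_{b,i}$ and is thus the whole space. Therefore
$W_b\supseteq\sum_i\ran K_{b,i}=H_b$. The stationary state is
$\rho_a=\Phi_a(\rho)$.\qed

\section{Generic Walks}
\label{sec.generic}

Unless stated otherwise, ``Zariski'' refers to \emph{real} polynomials,
in the real and imaginary parts of the entries. A walk is \emph{full} if
\begin{itemize}
\item[(F1)] the matrices $zA_u$, with $z\in\C$ and $u$ a loop, are
Zariski dense in $M_d$;
\item[(F2)] for some loop $u_0$, the matrix $g_0=A_{u_0}$ has eigenvalues
$|\lambda_1|>\cdots>|\lambda_d|$.
\end{itemize}
A full walk is irreducible. By (F1), the Hermitian matrices are spanned by
the $A_w^*A_w$ for the paths $w$ starting at any given vertex, and also by
the $A_wrA_w^*$ for the paths ending at any given vertex.

For a nonempty closed path $u$, let ${}^\infty u$ be the left-infinite
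path $\ldots uuu$. A walk is \emph{generic} if the following hold for
every nonempty closed path $u$.
\begin{itemize}
\item[(G1)] The eigenvalues $\mu_k$ of $A_u$ satisfy
$\prod_k\mu_k^{m_k}\bar\mu_k^{m'_k}\ne1$ for all integer vectors
$(m,m')\ne0$ with $\sum m_k=\sum m'_k=0$. In particular their moduli are
distinct.
\item[(G2)] If $\varphi$ is a left eigenvector of $A_u$ and the
left-infinite paths ${}^\infty uv_1,\ldots,{}^\infty uv_d$ are distinct,
then $\varphi A_{v_1}^{-1},\ldots,\varphi A_{v_d}^{-1}$ are linearly
independent.
\end{itemize}
We will use (G1) twice in the following way. Let $f$ be a polynomial
which is homogeneous in $\xi\in\C^d$ and, separately, in $\bar\xi$. Let
$\xi$ have no zero coordinate in an eigenbasis of $A_u$. Then
\begin{equation}
\label{eq.torus}
f(A_u^t\xi)=0\ \text{ for all }t\ge0\quad\Longrightarrow\quad f=0,
\end{equation}
and likewise for $A_u^{-1}$. Indeed, the monomials of $f$ contribute
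geometric sequences with pairwise distinct ratios.

\begin{proposition}
\label{p.generic}
In both parameter spaces almost every point is a generic walk. Generic
walks are full, and the full walks form an open set.
\end{proposition}

\Pf A real-analytic function that does not vanish identically on the
parameter space has a null zero set. A nonzero complex polynomial in the
entries of the $A_e$ is such a function, since $U(nd)$ is complex Zariski
dense in $M_{nd}$. So almost surely all $A_e$ are invertible. There are
only countably many further conditions, and we treat them one at a time.

\emph{Ad (G1).} Fix $u$ and $(m,m')$. Multiply the expressions
$\prod\mu_k^{m_k}\bar\mu_k^{m_k'}-1$ over all permutations of $m$ and,
independently, of $m'$. After clearing a power of $|\det A_u|^2$, this is
a polynomial in the entries of $A_u$ and $\bar A_u$. To see that it is
not identically zero, take $A_e=\diag(V^{(1)}_e,\ldots,V^{(d)}_e)$, where
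the $V^{(k)}$ are independent points of the parameter space for $d=1$.
Then $\mu_k=h(V^{(k)})$ for a nonconstant monomial $h$. If a relation held
identically, each factor $h^{m_k}\bar h^{m'_k}$ would be constant.
Multiplying $V$ by a phase gives $m_k=m_k'$. As $n\ge2$, the function
$|h|$ is not constant, so $m_k=0$. Hence almost no such diagonal point
satisfies any nontrivial relation.

\emph{Ad (G2).} Regard the entries of the $A_e$ as indeterminates. The
polynomial $\chi=\det(\mu I-A_u)$ is monic in $\mu$ and irreducible.
Indeed, setting all $A_e$ equal to one generic matrix $X$ gives
$\det(\mu I-X^{|u|})$, whose roots are distinct and are permuted
transitively by the Galois group of the characteristic polynomial of $X$.
For a constant covector $\eta$ let $\Delta$ be the determinant with rows
\begin{equation}
\eta\,\adj(\mu I-A_u)\,\adj(A_{v_k}),\qquad k=1,\ldots,d .
\end{equation}
It suffices to find $\eta$ and one point with $\chi=0$ and $\Delta\ne0$.
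Then the resultant of $\chi$ and $\Delta$ with respect to $\mu$ is a
nonzero polynomial. Wherever it does not vanish, the rows above are
independent for every eigenvalue $\mu$, and $\eta\adj(\mu I-A_u)$ spans
the left eigenspace.

To find the point, number the edges by digits $k_e\in\{0,\ldots,M-2\}$.
Let $A_e^{-1}$ act on the polynomials of degree less than $d$ by
$f(t)\mapsto f((t+k_e)/M)$. To a left-infinite path $x=\ldots x_2x_1$
assign the number $\sum_ik_{x_i}M^{-i}$, and let $\delta_x$ be evaluation
at this number. Then $\delta_xA_v^{-1}=\delta_{xv}$. So
$\delta_{{}^\infty u}$ is a left eigenvector of $A_u$ for the simple
eigenvalue $1$. Distinct paths have distinct numbers, so the covectors
$\delta_{{}^\infty uv_k}$ are independent by Vandermonde. Thus
$\Delta\ne0$ at $\mu=1$ for a suitable $\eta$.

\emph{Generic walks are full.} (F2) follows from (G1). The Zariski
closure in $GL_d(\C)$ of the matrices $zA_u$, $z\ne0$, is a real algebraic
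group. Let $\fg$ be its Lie algebra. We must show $\fg=M_d$. Work in an
eigenbasis of $g_0$. By (\ref{eq.torus}) the group contains all
invertible diagonal matrices. Under these, the spaces $\C E_{ij}$,
$i\ne j$, spanned by matrix units are irreducible and pairwise
inequivalent over $\R$. So $\fg$ is the sum of the diagonal matrices and
some of the $\C E_{ij}$. There are infinitely many paths ${}^\infty u_0v$
with $v$ a loop, and by (G2) a given entry of $A_v^{-1}$ vanishes for at
most $d-1$ of them. Choose $v$ such that $A_v^{-1}$ has no zero entry.
The $(i,j)$ entry of $A_vE_{kk}A_v^{-1}\in\fg$ is
$(A_v)_{ik}(A_v^{-1})_{kj}$, which is nonzero for some $k$. Hence
$\fg=M_d$.

\emph{Openness.} (F2) is an open condition. It implies that $\fg$
contains a nonzero traceless matrix. Since ${\mathfrak{sl}}_d(\C)$ is
simple as a real Lie algebra, (F1) is then equivalent to the following:
conjugation by the $A_u$ leaves no nontrivial real subspace of
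${\mathfrak{sl}}_d(\C)$ invariant. This is an open condition, by
compactness of Grassmannians.\qed

\section{Dominated Walks}
\label{sec.dominated}

Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. A walk is
\emph{dominated} if there are $C<\infty$ and $\vartheta<1$ with
\begin{equation}
\sigma_2(A_w)\le C\vartheta^{|w|}\sigma_1(A_w)\qquad\text{for all paths }w.
\end{equation}

\subsection{Invariant Domains}

Let $\PP$ be the projective space of lines in $\C^d$. The following
criterion is a complex form of the multicone criterion of
\cite{ABY10,BG09}. Its proof is the argument of Earle and Hamilton
\cite{EH70}.

\begin{lemma}
\label{l.contract}
Let $\Omega_a\subset\PP$ be nonempty open sets, each with closure
disjoint from some hyperplane. Suppose that $A_e\Omega_a\subset\Omega_b$
for all edges $e:a\to b$, and that for some $M\ge1$ we have
$A_w\overline\Omega_a\subset\Omega_b$ for all paths $w:a\to b$ of length
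$M$. Then the walk is dominated.
\end{lemma}

\Pf In affine charts the $\Omega_a$ are bounded open subsets of
$\C^{d-1}$. For $z\in\Omega_a$ let $\nu(z,v)$ be the supremum of
$|dh_z(v)|$ over the holomorphic maps $h$ from $\Omega_a$ to the unit
disc. It is at least a constant times $|v|$, and it is at most
$|v|/\mathrm{dist}(z,\partial\Omega_a)$. Holomorphic maps between the
$\Omega_a$ do not increase $\nu$. There is $\varepsilon>0$ such that, for
each map $f$ induced by a path $a\to b$ of length $M$ and each
$z\in\Omega_a$, the map $f+\varepsilon(f-f(z))$ still sends $\Omega_a$
into $\Omega_b$. So $f$ contracts $\nu$ by the factor
$(1+\varepsilon)^{-1}$. Hence the derivative of $A_w$ at a chosen point
of $\Omega_a$ decays exponentially in $|w|$, uniformly in $w$.

In the Fubini--Study metric, the derivative of $g\in GL_d(\C)$ at a unit
vector $\xi$ has norm $\|\pi g\|/\|g\xi\|$, where $\pi$ is the orthogonal
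projection onto $(g\xi)^\perp$. As $g-\pi g$ has rank one, this is at
least $\sigma_2(g)/\sigma_1(g)$.\qed

\subsection{Construction of Hidden States}

\begin{proposition}
\label{p.classical}
A full walk is dominated if and only if its process $p$ satisfies
(\ref{eq.forget}). In that case $p$ is an HMP.
\end{proposition}

\Pf Let $r_w=A_wrA_w^*/p(w)$ be the state after $w$ has been observed, so
that $p(v\mid w)=\tr(A_v^*A_vr_w)$.

Assume (\ref{eq.forget}). Since the $A_v^*A_v$ span the Hermitian
matrices, $\|r_{w'w}-r_w\|=O(\vartheta^{|w|})$. Let $w'$ be $u_0^t$
followed by a fixed path to the start of $w$, and let $t\to\infty$. Then
$r_{w'w}$ tends to a matrix of rank one. So the second eigenvalue of
$r_w$, which is $\asymp(\sigma_2(A_w)/\sigma_1(A_w))^2$, is
$O(\vartheta^{|w|})$. The walk is dominated.

Now assume domination. We use the theorem of Bochi and Gourmelon
\cite[Theorem~A]{BG09}: if an invertible real linear cocycle over a
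homeomorphism of a compact space has a uniform exponential gap between
its $i$th and $(i+1)$st singular values, then it has a continuous
invariant splitting in which an $i$-dimensional bundle dominates its
complement. Apply this with $i=2$ to $\C^d=\R^{2d}$ over the shift on
bi-infinite paths. Up to bounded factors, the singular values of $A_w$ on
the dominating bundle are its two largest real singular values, and these
both equal $\|A_w\|$. The smallest singular value on an invariant bundle
is supermultiplicative. Hence
\begin{equation}
\|A_{vw}\|\asymp\|A_v\|\,\|A_w\|.
\end{equation}

For $\varepsilon>0$ let $B_a(\varepsilon)$ be the set of Hermitian
matrices of trace one within trace distance $\varepsilon$ of the convex
hull of the $r_v$, where $v$ runs over the paths ending at $a$. For a
path $w:a\to b$ we have
$\tr(A_wr_vA_w^*)=p(vw)/p(v)\asymp\|A_w\|^2$. So, for a small fixed
$\varepsilon$,
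\begin{equation}
\label{eq.lower}
\tr(A_wXA_w^*)\ge\varepsilon\|A_w\|^2\qquad\text{for all }X\in B_a(\varepsilon).
\end{equation}
The matrix $A_w/\|A_w\|$ is within $O(\vartheta^{|w|})$ of a matrix of
rank one. By (\ref{eq.lower}), all the matrices
$A_wXA_w^*/\tr(A_wXA_w^*)$ with $X\in B_a(\varepsilon)$ are therefore
within $O(\vartheta^{|w|})$ of one rank-one projection, and so of $r_w$.
The choice $X=r_{w'}$ gives (\ref{eq.forget}). It also follows that, for
some $M$, the paths of length $M$ map $B_a(\varepsilon)$ into the cone
over $B_b(\varepsilon/2)$.

Choose polytopes $\Pi_a$ with
$B_a(\varepsilon/2)\subset\Pi_a\subset B_a(\varepsilon)$. Let $C_b$ be the
convex cone generated by the sets $A_w\Pi_aA_w^*$ for the paths
$w:a\to b$ of length less than $M$. It contains $r_b$, it has finitely
many generators $X_s$, which we may take of trace one by
(\ref{eq.lower}), and $A_eC_aA_e^*\subset C_b$. We finish as in Heller's
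criterion \cite{Heller65}. Write
\begin{equation}
A_eX_sA_e^*=\sum_{s'}m_{s,e,s'}X_{s'},\qquad r_a=\sum_s\pi_sX_s
\end{equation}
with nonnegative coefficients. Taking traces gives
$\sum_{e,s'}m_{s,e,s'}=1$, $\sum_s\pi_s=1$ and
$p(e_1\ldots e_t)=\sum\pi_{s_0}m_{s_0,e_1,s_1}\cdots m_{s_{t-1},e_t,s_t}$.
So $p$ is a function of a Markov chain on the triples $(s,e,s')$.\qed

\section{Equivalent Models}
\label{sec.models}

In this section $A$ is a full walk with process $p$, and $(K_{e,i})$ is an
irreducible model with stationary state $\rho$ and the same process. We
write $\psi_1,\ldots,\psi_d$ for the eigenvectors of $g_0$ in the order of
(F2), and $\varphi_1,\ldots,\varphi_d$ for the dual basis.

We say that the model \emph{factors over} $A$ if there are linear
isomorphisms $J_a:\C^d\otimes N_a\to H_a$ and maps $L_{e,i}:N_a\to N_b$
with
\begin{equation}
\label{eq.factor}
K_{e,i}J_a=J_b(A_e\otimes L_{e,i})\qquad\text{and}\qquad
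\textstyle\sum_{\hat w}\|L_{\hat w}\|^2\asymp1 .
\end{equation}

\subsection{The Semigroup of a Model}

Let $R_a\subset\Herm(H_a)\oplus\Herm(\C^d)$ be the real span of the pairs
$(\Phi_w(\rho),A_wrA_w^*)$ for all paths $w$ ending at $a$, including the
empty one. Equality of the two processes says that
\begin{equation}
\label{eq.traces}
\tr X=\tr Y\qquad\text{for all }(X,Y)\in R_a.
\end{equation}
Let $\Theta:\End(H_a)\to\End(H_b)$ be CP and let $g\in M_d$. Call the pair
$(\Theta,g)$ \emph{admissible} if $\Theta\oplus\Ad g$ maps $R_a$ into
$R_b$. The pairs $(\Phi_w,A_w)$ are admissible. Admissibility is preserved
by composition, by limits, by the scaling $(|z|^2\Theta,zg)$, and by
convex combinations of the $\Theta$ that belong to a fixed $g$. By
(\ref{eq.traces}) an admissible pair satisfies
$\tr\Theta(\rho_a)=\tr(gr_ag^*)$. Since $\rho_a$ and $r_a$ are definite,
\begin{equation}
\label{eq.norm}
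\|\Theta\|\asymp\|g\|^2 .
\end{equation}

Let $\Gamma_{ba}\subset M_d$ be the set of those $g$ which occur in an
admissible pair from $a$ to $b$. It is closed by (\ref{eq.norm}), it is
stable under scalars, and $\Gamma_{cb}\Gamma_{ba}\subset\Gamma_{ca}$. By
the Tarski--Seidenberg theorem it is semialgebraic. (We refer to
\cite{BCR98} for semialgebraic sets.) By (F1) it is Zariski dense. A
semialgebraic set without interior lies in a proper algebraic subset, so
\begin{equation}
\Gamma^\circ_{ba}:=GL_d(\C)\cap\mathrm{int}\,\Gamma_{ba}\ne\emptyset.
\end{equation}
The product, in either order, of an element of some $\Gamma^\circ$ and an
invertible element of some $\Gamma$ is again in the appropriate
$\Gamma^\circ$. Everything now depends on whether
\begin{equation}
\label{eq.cancel}
\varphi_1\gamma\psi_1=0\qquad\text{for some }\gamma\in\Gamma^\circ_{oo}.
\end{equation}
This distinction is in the spirit of the theory of semigroups with
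interior points in semisimple Lie groups \cite{SMT95}, from which we need
no results.

\subsection{Factorization of a Model}

\begin{proposition}
\label{p.factor}
If (\ref{eq.cancel}) holds, then the model factors over $A$ or over
$\bar A$.
\end{proposition}

The proof has five steps. Steps 1 and 2 find one qubit inside the model
which follows a $2\times2$ corner of the matrices $A_u$ exactly. Steps 3
and 4 enlarge it to the whole coin, and Step 5 concludes. In Steps 1--4
all paths are loops, and $\Gamma=\Gamma_{oo}$.

\subsubsection{Step 1: A corner of rank two.}

Use the basis $(\psi_k)$. The matrix $\gamma$ in (\ref{eq.cancel}) has
$\gamma_{11}=0$, and after a small perturbation $b=\gamma_{12}$ and
$c=\gamma_{21}$ are nonzero. For $z\in\C$ and large $t$ the matrix
$\gamma_t=\gamma+z(\lambda_2/\lambda_1)^tE_{11}$ lies in $\Gamma$, and
\begin{equation}
(\lambda_1\lambda_2)^{-t}g_0^t\gamma_tg_0^t\ \longrightarrow\
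G_z\oplus0,\qquad G_z=\begin{pmatrix}z&b\\c&0\end{pmatrix}.
\end{equation}
Up to scalars, the products $G_zG_0$ and $G_0G_z$ are all the upper and
lower unipotent matrices. These generate $SL_2(\C)$. As $\Gamma$ is closed
and stable under scalars, it contains $M_2\oplus0$.

Multiplying on both sides by elements of $\Gamma^\circ_{oo}$, we obtain a
nonempty open set of pairs of linear maps $j:\C^2\to\C^d$,
$q:\C^d\to\C^2$ with $jM_2q\subset\Gamma$. Avoiding countably many null
sets, we choose such a pair with
\begin{equation}
\label{eq.position}
\det(qA_uj)\ne0,\qquad\varphi_1A_uj\ne0,\qquad qA_u\psi_1\ne0
\qquad\text{for all loops }u.
\end{equation}
Replacing $j$ by $j(qj)^{-1}$, we may also assume $qj=I$.

\subsubsection{Step 2: Extraction of a qubit.}

We show that, after possibly conjugating the entries of $A$, $j$ and $q$,
there are CP maps $\Enc:M_2\to\End(H_o)$ and $\Dec:\End(H_o)\to M_2$ with
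\begin{equation}
\label{eq.qubit}
\Dec\circ\,\Phi_u\circ\Enc=\Ad(qA_uj)\qquad\text{for all loops }u.
\end{equation}

For $k\in GL_2(\C)$ let $S_k$ be the set of all $\Theta$ for which
$(\Theta,jkq)$ is admissible. It is nonempty, compact and convex, and
$S_kS_{k'}\subset S_{kk'}$. For $\Theta\in S_I$, the Ces\`aro limit of the
powers of $\Theta$ lies in $S_I$ and is an idempotent whose range is the
fixed space of $\Theta$. We use the familiar device of a minimal
idempotent: let $E\in S_I$ be an idempotent of least rank. For
$\Theta\in S_I$ the fixed space of $E\Theta E$ lies in $\ran E$, so by
minimality it equals $\ran E$. Thus $E\Theta E=E$.

If $\Theta_1,\Theta_2\in S_k$ and $\Theta'\in S_{k^{-1}}$, it follows that
\begin{equation}
E\Theta_1E=E\Theta_1E\Theta'E\Theta_2E=E\Theta_2E.
\end{equation}
Call this map $\Theta(k)$. It lies in $S_k$, it is multiplicative in $k$,
and $\Theta(I)=E$. By (\ref{eq.norm}) we have
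$\|\Theta(k)\|\asymp\|k\|^2$. The function $k\mapsto\Theta(k)$ is locally
bounded with closed graph, hence continuous. Moreover
\begin{equation}
\label{eq.EPhiE}
\Theta(zk)=|z|^2\Theta(k)\qquad\text{and}\qquad E\Phi_uE=\Theta(qA_uj),
\end{equation}
the latter because $E\Phi_uE\in S_{qA_uj}$.

By the theorem of Choi and Effros \cite[Theorem~3.1]{CE77}, the range of a
unital CP idempotent is completely order isomorphic to a $C^*$-algebra. To
apply it, put $Q=E(I)$. Then $E(Q)=Q$, and $\ran E$ consists of operators
on the support of $Q$. On these operators
$\Ad Q^{-1/2}\circ E\circ\Ad Q^{1/2}$ is a unital CP idempotent. We obtain
a direct sum $\fB$ of matrix algebras and CP maps
$\iota:\fB\to\End(H_o)$, $\kappa:\End(H_o)\to\fB$ with $\iota\kappa=E$ and
$\kappa\iota=\mathrm{id}$.

The maps $\kappa\Theta(k)\iota$ form a group of CP maps on $\fB$. They
permute the extreme rays of the positive cone, which form one projective
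space for each summand. As $SL_2(\C)$ is connected, it preserves each
summand. A CP map on a matrix algebra with a CP inverse has a single Kraus
operator, because all products of Kraus operators of the two maps are
scalar. So on each summand $SL_2(\C)$ acts as $\Ad\pi(k)$, with $\pi(k)$
determined up to a phase. Since $SL_2(\C)$ is perfect and simply
connected, we can take $\pi$ to be a continuous linear representation.

Such a representation is a direct sum of representations
$\mathrm{Sym}^s(k)\otimes\mathrm{Sym}^{s'}(\bar k)$, on which
$\diag(t,1/t)$, $t\ge1$, has norm $\asymp t^{s+s'}$. From
$\|\Theta(\diag(t,1/t))\|\asymp t^2$ we see that the largest value of
$s+s'$ that occurs is $1$. So $k\mapsto k$ or $k\mapsto\bar k$ is a direct
summand of some $\pi$. Compose $\iota$ with the conjugation by its
inclusion, and $\kappa$ with the conjugation by the projection onto it.
This gives CP maps with $E\Enc=\Enc$, $\Dec E=\Dec$, and
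$\Dec\Theta(k)\Enc$ equal to $\Ad k$ for all $k$ or to $\Ad\bar k$ for all
$k$. Now (\ref{eq.qubit}) follows from (\ref{eq.EPhiE}).

In the second case we replace $A,j,q,\psi_k,\varphi_k$ by their
conjugates. The remaining steps use only (\ref{eq.position}),
(\ref{eq.qubit}), fullness and equality of the processes, and these are
preserved.

\subsubsection{Step 3: The quotient has finite rank.}

Let $Y_\alpha$ and $X_\beta$ be Kraus operators of $\Enc$ and $\Dec$. The
right-hand side of (\ref{eq.qubit}) has a single Kraus operator, so there
are scalars $\ell_{\beta\alpha}(\hat u)$ with
\begin{equation}
\label{eq.ell}
X_\beta K_{\hat u}Y_\alpha=\ell_{\beta\alpha}(\hat u)\,qA_uj,
\qquad\sum_{\alpha,\beta,\hat u}|\ell_{\beta\alpha}(\hat u)|^2=1
\quad\text{for each }u.
\end{equation}
On functions of pairs $(\beta,\hat w)$ define the shifts
$(L_{\hat u}F)(\beta,\hat w)=F(\beta,\hat u\hat w)$. Let $y_\alpha$ be the
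function $(\beta,\hat w)\mapsto\ell_{\beta\alpha}(\hat w)$. We show that,
after an adjustment of $j$, all $y_\alpha$ lie in a finite-dimensional
space that is invariant under the shifts.

For $\xi\in\C^d$ put
\begin{equation}
S(\xi)=\{s\in H_o\mid\det(X_\beta K_{\hat w}s,\ qA_w\xi)=0
\text{ for all }\beta,\hat w\}.
\end{equation}
The equations are bilinear in $(s,\xi)$, so finitely many of them suffice.
By Cramer's rule there are polynomial maps $s_1,\ldots,s_m$ with
$s_k(\xi)\in S(\xi)$, whose values span $S(\xi)$ for all $\xi$ outside a
proper complex algebraic subset $Z$. The two components of $qA_w\xi$ are
coprime linear forms in $\xi$. Therefore
\begin{equation}
X_\beta K_{\hat w}s_k(\xi)=f_{k,\xi}(\beta,\hat w)\,qA_w\xi ,
\end{equation}
where $f_{k,\xi}(\beta,\hat w)$ is a polynomial in $\xi$ of degree less
than $\deg s_k$. Since the degrees are bounded, the functions $f_{k,\xi}$
span a finite-dimensional space $\cF$.

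Call $\xi$ \emph{good} if $\xi\notin Z$ and $qA_w\xi\ne0$ for all loops
$w$. Almost every $\xi$ is good. Suppose that $\xi$ is good and that a
vector $s$ and a function $F$ satisfy
\begin{equation}
\label{eq.good}
X_\beta K_{\hat w}s=F(\beta,\hat w)\,qA_w\xi\qquad\text{for all }\beta,\hat w.
\end{equation}
Then $s\in S(\xi)$ is a combination of the $s_k(\xi)$, and $F$ is the same
combination of the $f_{k,\xi}$. So $F\in\cF$. Apply this to the vector
$K_{\hat u}s_k(\xi)$ and the point $A_u\xi$. It gives
$L_{\hat u}f_{k,\xi}\in\cF$ for almost all $\xi$, and by continuity for
all $\xi$. Thus $\cF$ is invariant under the shifts.

Fix $0\ne\zeta\in\C^2$. By (F1) there is a loop $v$ with
$A_vj\zeta\notin Z$. Replace $j$ by $A_vj$ and $\Enc$ by $\Phi_v\Enc$, and
define $Y_\alpha$, $\ell$ and $y_\alpha$ accordingly. This preserves
(\ref{eq.position}) and (\ref{eq.qubit}) and does not change $\cF$. Now
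$j\zeta$ is good, and (\ref{eq.good}) holds with $s=Y_\alpha\zeta$ and
$F=y_\alpha$. So $y_\alpha\in\cF$.

Let $N\subset\cF$ be the span of all $L_{\hat u}y_\alpha$, with any inner
product. Let $x_\beta\in N^*$ be evaluation at $\beta$ and the empty loop.
Then $\ell_{\beta\alpha}(\hat u)=x_\beta L_{\hat u}y_\alpha$, and the
covectors $x_\beta L_{\hat w}$ span $N^*$. Put
\begin{equation}
\Lambda_u=\sum_{\hat u}\Ad L_{\hat u},\qquad
D_0=\sum_\alpha y_\alpha y_\alpha^*,\qquad
D_0'=\sum_\beta x_\beta^*x_\beta .
\end{equation}
By (\ref{eq.ell}),
\begin{equation}
\label{eq.one}
\tr\bigl(D_0'\Lambda_u(D_0)\bigr)=1\qquad\text{for all loops }u.
\end{equation}
Also
$\sum_{\hat u}|x_\beta L_{\hat w}L_{\hat u}L_{\hat v}y_\alpha|^2\le1$ for
all $\alpha,\beta,\hat v,\hat w$. Choosing bases of $N$ and $N^*$ among
the spanning vectors, we see that the maps $\Lambda_u$ are uniformly
bounded.

\subsubsection{Step 4: From the qubit to the whole coin.}

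We construct linear maps $T:\C^d\to H_o$ and $T':H_o\to\C^d$ with
\begin{equation}
\label{eq.TT}
T'T\ne0\qquad\text{and}\qquad T'K_{\hat u}T\in\C A_u
\quad\text{for all lifts of loops}.
\end{equation}

Let $W\subset\C^d\otimes N$ be the span of the vectors
$A_vj\zeta\otimes L_{\hat v}y_\alpha$, $\zeta\in\C^2$. It is invariant
under all $A_u\otimes L_{\hat u}$. For a subspace $F\subset\C^d$ put
$N(F)=\{y\mid F\otimes y\subset W\}$. Then
\begin{equation}
L_{\hat u}N(F)\subset N(A_uF),\qquad N(F+F')=N(F)\cap N(F').
\end{equation}
Let $\cA$ be the real affine hull of the Hermitian operators
$\Lambda_u(D_0)$. It is closed and invariant under all $\Lambda_u$. Say
that $D\in\cA$ \emph{carries} $F$ if $\ran D\subset N(F)$. In that case
$\Lambda_u(D)$ carries $A_uF$.

\emph{If one subspace $F$ of dimension $k$ is carried, then all are.}
The condition that some $D$ carries $gF$ is the solvability of a real
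linear system for $D$, with coefficients that are polynomial in $g$. Let
$O\subset GL_d(\C)$ be the nonempty Zariski open set on which the matrix
of the system and its augmented matrix both have maximal rank. The system
is solvable either everywhere on $O$ or nowhere on $O$. It is solvable for
$g=zA_u$, so by (F1) it is solvable on $O$. Given $h\in GL_d(\C)$, (F1)
provides $z$ and $u$ with $(zA_u)^{-1}h\in O$. So $A_u^{-1}hF$ is carried,
and hence so is $hF$.

\emph{The whole space $\C^d$ is carried.} The maps $\Lambda_{u_0}^t$ are
bounded, so a subsequence converges to a map $\Lambda_\infty$. Let
$\omega\in W$ and $y=(\varphi_1\otimes\mathrm{id})\omega$. The operators
$(\Ad(\lambda_1^{-t}g_0^t)\otimes\Lambda_{u_0}^t)(\omega\omega^*)$ have
range in $W$, and along the subsequence they converge to
$\psi_1\psi_1^*\otimes\Lambda_\infty(yy^*)$. Hence
$\ran\Lambda_\infty(yy^*)\subset N(\C\psi_1)$. By (\ref{eq.position})
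every $y\in N$ arises in this way. Thus
\begin{equation}
\label{eq.attract}
\ran\Lambda_\infty(D)\subset N(\C\psi_1)\qquad\text{for every Hermitian }D.
\end{equation}
The zero subspace is carried by $D_0$. Suppose that the subspaces of
dimension $k<d$ are carried, and let $D$ carry
$F=\spann\{\psi_2,\ldots,\psi_{k+1}\}$. Since $g_0F=F$, the operator
$\Lambda_\infty(D)\in\cA$ carries $F$ as well. By (\ref{eq.attract}) it
carries $F+\C\psi_1$. By induction there is $D\in\cA$ with
$\C^d\otimes\ran D\subset W$.

The same argument applies to the transposed maps, with $q,x_\beta,\psi_1$
in the roles of $j,y_\alpha,\varphi_1$. Let
$W'\subset(\C^d)^*\otimes N^*$ be the span of the covectors
$\eta qA_w\otimes x_\beta L_{\hat w}$, $\eta\in(\C^2)^*$. We obtain $D'$
in the affine hull of the operators
$\sum_{\hat w}L_{\hat w}^*D_0'L_{\hat w}$ such that
$(\C^d)^*\otimes x\subset W'$ for every $x$ in the row space of $D'$. By
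(\ref{eq.one}) we have $\tr(D'D)=1$. So there are $x\in N^*$ and $y\in N$
with
\begin{equation}
xy\ne0,\qquad\C^d\otimes y\subset W,\qquad(\C^d)^*\otimes x\subset W'.
\end{equation}
Write $\ve_k\otimes y$ as a linear combination of vectors
$A_vj\zeta\otimes L_{\hat v}y_\alpha$, and let $T\ve_k$ be the same
combination of the vectors $K_{\hat v}Y_\alpha\zeta$. Write
$\ve_k^*\otimes x$ as a combination of covectors
$\eta qA_w\otimes x_\beta L_{\hat w}$, and let $\ve_k^*T'$ be the same
combination of the covectors $\eta X_\beta K_{\hat w}$. By (\ref{eq.ell}),
\begin{equation*}
(\eta X_\beta K_{\hat w})K_{\hat u}(K_{\hat v}Y_\alpha\zeta)
=(\eta qA_w\otimes x_\beta L_{\hat w})(A_u\otimes L_{\hat u})
(A_vj\zeta\otimes L_{\hat v}y_\alpha).
\end{equation*}
Hence $T'K_{\hat u}T=(xL_{\hat u}y)A_u$, which proves (\ref{eq.TT}).

\subsubsection{Step 5: The factorization.}

For each vertex $a$ define spaces of linear maps
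\begin{equation}
N_a=\spann\{K_{\hat v}TA_v^{-1}\mid v:o\to a\},\quad
N'_a=\spann\{A_w^{-1}T'K_{\hat w}\mid w:a\to o\}.
\end{equation}
By (\ref{eq.TT}), $S'S$ is a scalar matrix for all $S\in N_a$ and
$S'\in N_a'$. Discarding the earlier meaning of $L$, put
$L_{e,i}S=K_{e,i}SA_e^{-1}$ and $J_a(\xi\otimes S)=S\xi$. Then
$K_{e,i}J_a=J_b(A_e\otimes L_{e,i})$.

The ranges of the $J_a$ form a nonzero invariant family, so the $J_a$ are
surjective. The common kernels of the spaces $N'_a$ form a proper
invariant family, so they are zero. Suppose $\sum_kS_k\ve_k=0$ with
$S_k\in N_a$. For each $S'\in N_a'$ the matrices $S'S_k$ are scalars and
$\sum_kS'S_k\ve_k=0$, so they all vanish. Thus all $S_k=0$, and $J_a$ is
injective. Finally, by Lemma~\ref{l.ergodic},
\begin{equation}
\label{eq.compare}
\|A_w\|^2\sum_{\hat w}\|L_{\hat w}\|^2\asymp\sum_{\hat w}\|K_{\hat w}\|^2
\asymp p(w)\asymp\|A_w\|^2 .
\end{equation}
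This proves (\ref{eq.factor}) and Proposition~\ref{p.factor}.\qed

\subsection{Models without Cancellation}
\label{ssec.nocancel}

Now assume that (\ref{eq.cancel}) fails. In the dual projective space and
in $\PP$, respectively, define
\begin{equation}
\Xi_a=\{[\varphi_1\gamma]\mid\gamma\in\Gamma^\circ_{oa}\},\qquad
\Omega_a=\{[\xi]\mid\varphi\xi\ne0\text{ for all }[\varphi]\in\overline\Xi_a\}.
\end{equation}
These sets are open and semialgebraic, and for each edge $e:a\to b$
\begin{equation}
\Xi_bA_e\subset\Xi_a,\qquad A_e\Omega_a\subset\Omega_b .
\end{equation}
No hyperplane of $\Xi_a$ meets the open set
$\Gamma^\circ_{ao}\psi_1$, because
$\Gamma^\circ_{oa}\Gamma^\circ_{ao}\subset\Gamma^\circ_{oo}$. Then no
limit of such hyperplanes meets it, so $\Omega_a\ne\emptyset$. Dually,
since $\Xi_a$ is open, no hyperplane of $\Xi_a$ meets
$\overline\Omega_a$. Hence $\overline\Omega_a$ and $\overline\Xi_a$ each
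miss a hyperplane, and neither contains a projective line.

\begin{proposition}
\label{p.dominated}
If $A$ is generic and (\ref{eq.cancel}) fails for some irreducible model
of its process, then $A$ is dominated.
\end{proposition}

\Pf By Lemma~\ref{l.contract} it suffices to find $M$ with
$A_w\overline\Omega_a\subset\Omega_b$ for all paths of length $M$. Suppose
that there is none. A trajectory which enters $\Omega$ stays there, so
there are arbitrarily long trajectories in the compact boundaries
$\partial\Omega_a$. By compactness there are a left-infinite path
$\ldots e_2e_1$ and boundary points $\xi_0,\xi_1,\ldots$ with
$\xi_{t-1}=A_{e_t}\xi_t$.

The boundary of an open semialgebraic set lies in a proper algebraic
subset. By Lemma~\ref{l.periodic} below, the path is therefore of the form
${}^\infty uv$. Let $a$ be the base vertex of $u$. Then
\begin{equation}
\xi_{|v|}\in\partial\Omega_a\cap\bigcap_{t\ge0}A_u^t\overline\Omega_a .
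\end{equation}
Let $\psi$ and $\varphi$ be the leading right and left eigenvectors of
$A_u$. By Lemma~\ref{l.spiral} below, $\varphi$ has no zero on the compact
set $\overline\Omega_a$. So $A_u^t\overline\Omega_a$ shrinks to $[\psi]$,
and $\xi_{|v|}=[\psi]$. The same lemma, applied to $\Xi_a$ and the
transpose of $A_u$, shows that no covector in $\overline\Xi_a$ vanishes at
$\psi$. This means $[\psi]\in\Omega_a$, a contradiction.\qed

\begin{lemma}
\label{l.periodic}
Let $A$ be generic and let $\ldots e_2e_1$ be a left-infinite path. Let
$\xi_t\in\PP$ satisfy $\xi_{t-1}=A_{e_t}\xi_t$. If all $\xi_t$ lie in a
proper Zariski closed subset of $\PP$, then the path has the form
${}^\infty uv$.
\end{lemma}

\Pf Zariski closed subsets of $\PP$ are defined by homogeneous polynomials
in the entries of $\xi\xi^*$. Let $Z_b$ be the closure of the set of those
$\xi_t$ for which $e_{t+1}$ ends at $b$. It is the finite union, over the
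edges $e$ ending at $b$, of the closures of $\{\xi_t\mid e_{t+1}=e\}$. So
for every irreducible component $Y$ of $Z_b$ there is an edge $e:a\to b$
such that $A_e^{-1}Y$ lies in a component of $Z_a$.

There are finitely many components, so repeating this leads to a cycle.
We obtain a component $Y'$, a path $v$ and a nonempty closed path $u$ at
the start of $v$ with $A_v^{-1}Y\subset Y'$ and $A_u^{-1}Y'\subset Y'$.
Since $Y'\ne\PP$, (\ref{eq.torus}) shows that every point of $Y'$ is
annihilated by some left eigenvector of $A_u$.

Put $w_t=e_t\ldots e_1$, so that $\xi_t=A_{w_t}^{-1}\xi_0$. By the
pigeonhole principle there are $u$, $v$ and a left eigenvector $\varphi$
of $A_u$ such that $vw_t$ is a path and
$\varphi A_{vw_t}^{-1}\xi_0=0$ for infinitely many $t$. By (G2), these
$t$ give at most $d-1$ different paths ${}^\infty uvw_t$. One of them ends
in $w_t$ for infinitely many $t$ and is therefore the given path.\qed

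\begin{lemma}
\label{l.spiral}
Let the eigenvalues $|\mu_1|>\cdots>|\mu_d|$ of $g\in GL_d(\C)$ satisfy
(G1). Let $O\subset\PP$ be open and semialgebraic with $gO\subset O$, and
suppose that $\overline O$ contains no projective line. Then the leading
left eigenvector of $g$ has no zero on $\overline O$.
\end{lemma}

\Pf Use eigencoordinates, and suppose that $\xi\in\overline O$ has first
coordinate zero. By the curve selection lemma there is a real-analytic arc
$\xi(\tau)$ with $\xi(0)=\xi$ which, for small $\tau>0$, lies in $O$ and
has no zero coordinate. Its coordinates are
$c_i\tau^{k_i}(1+O(\tau))$ with $c_i\ne0$ and integers $k_i\ge0$. Here
$k_1>0$, and $k_i=0$ for some $i$.

Among the functions $s\mapsto\log|\mu_i|-k_is$, the first is the largest
at $s=0$ but not for large $s$. Let $s>0$ be the first point at which it
ties with another one, say with index $i$. Then $k_1\ne k_i$. No third
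index $l$ ties there, for otherwise
$|\mu_1/\mu_i|^{2(k_1-k_l)}=|\mu_1/\mu_l|^{2(k_1-k_i)}$, contrary to (G1).

Fix $\tau>0$ and consider the points $g^t\xi(\tau e^{-st})$, which lie in
$O$ for large $t$. All their coordinates become negligible except the
first and the $i$th. The ratio of these two is
\begin{equation}
(c_1/c_i)\,\tau^{k_1-k_i}\,\omega^t\,(1+o(1)),
\end{equation}
where $\omega$ is the phase of $\mu_1/\mu_i$. By (G1), $\omega$ is not a
root of unity. As $\tau$ is arbitrary, every nonzero complex number is a
limit of such ratios. So $\overline O$ contains the line through the first
and the $i$th eigenvector, a contradiction.\qed

\subsection{Summary}

Call a full walk $A$ \emph{rigid} if the irreducible models of its process
are precisely the irreducible models that factor over $A$ or $\bar A$.

\begin{theorem}
\label{t.graph}
Let $n,d\ge2$ and let $A$ be a generic walk on either graph; this includes
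almost every point of both parameter spaces. If $A$ is dominated, then its
process is an HMP and satisfies (\ref{eq.forget}). If $A$ is not
dominated, then it is rigid, and its process neither is an HMP nor
satisfies (\ref{eq.forget}).
\end{theorem}

\Pf The dominated case and the claims about (\ref{eq.forget}) are
Proposition~\ref{p.classical}. Let $A$ not be dominated. By
Proposition~\ref{p.dominated}, every irreducible model of $p$ satisfies
(\ref{eq.cancel}), and by Proposition~\ref{p.factor} it factors.
Conversely, if an irreducible model with process $p'$ factors, then
$p'(w)\asymp\sum_{\hat w}\|K_{\hat w}\|^2\asymp\|A_w\|^2\asymp p(w)$.
Lemma~\ref{l.ergodic} gives $p'=p$. So $A$ is rigid.

In a model that factors, the rank of each $K_{e,i}$ is a multiple of $d$.
If $p$ were an HMP, then Lemma~\ref{l.reduce}, whose proof of (a) applies
equally to the second graph, would give an irreducible model of $p$ with
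operators of rank at most one. So the process of a rigid walk is not an
HMP.\qed

\medskip
By Lemma~\ref{l.reduce}(b), rigidity on the first graph implies statement
(Q), and (Q) excludes (C) by the rank argument just given.
Theorem~\ref{t.main} follows.

\subsubsection{Quantum Memory.}

\begin{corollary}
\label{c.memory}
For almost every $U$, the least quantum memory of an HQMM that generates
$p_U$ is $1$ in case (C) and $d$ in case (Q). In case (Q) the lower bound
also holds for the process of the QRW with any initial wave function.
\end{corollary}

\Pf The operators $U_{ba}\otimes\ve_b\ve_a^*$ generate $p_U$ with quantum
memory $d$. An HQMM with quantum memory $k$ has operators of rank at most
$k$. In case (Q), Lemma~\ref{l.reduce} and (\ref{eq.form}) show that one
of them has rank at least $d$.\qed

\subsubsection{Identifiability among Quantum Random Walks.}

The following holds in both cases of the dichotomy.

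\begin{corollary}
\label{c.ident}
Let the blocks of $U\in U(nd)$ form a full walk, as they do for almost
every $U$. Then $U'\in U(nd)$ satisfies $p_{U'}=p_U$ if and only if
\begin{equation}
U'_{ba}=\omega_{ba}W_bA_{ba}W_a^*\qquad\text{for all }a,b,
\end{equation}
where $A\in\{U,\bar U\}$, $W_a\in U(d)$ and $|\omega_{ba}|=1$.
\end{corollary}

\Pf Sufficiency is clear from (\ref{eq.pU}). Let $p_{U'}=p_U$. By
Lemma~\ref{l.reduce}, the blocks of $U'$ restrict to an irreducible model
of $p_U$ on subspaces $H_a\subset\C^d$. If $(0,Y)\in R_a$, then
(\ref{eq.traces}) gives $\tr(A_w^*A_wY)=0$ for all paths $w$ from $a$, so
$Y=0$. The second components of $R_a$ fill $\Herm(\C^d)$. Counting
dimensions, $H_a=\C^d$, and $R_a$ is the graph of a linear isomorphism.
These isomorphisms intertwine $\Ad U'_{ba}$ with $\Ad U_{ba}$.

It follows that the blocks of $U'$ are invertible and that the inverse of
the admissible pair of each loop is admissible. So the invertible
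$g\in\Gamma_{oo}$ with $g^{-1}\in\Gamma_{oo}$ form a Zariski dense
semialgebraic group. It has interior points, so it is open and equals
$GL_d(\C)$. Hence (\ref{eq.cancel}) holds.

Proposition~\ref{p.factor} gives $U'_{ba}=l_{ba}J_bA_{ba}J_a^{-1}$ with
scalars $l_{ba}$ whose products along paths have modulus $\asymp1$. Around
closed paths these moduli must be $1$, so after rescaling the $J_a$ we
have $|l_{ba}|=1$. Unitarity of $U'$ now gives
$\sum_bA_{ba}^*J_b^*J_bA_{ba}=J_a^*J_a$. By Lemma~\ref{l.ergodic} the only
fixed points of the adjoint of $\Phi$ are the multiples of the identity.
So the $J_a$ are a common scalar times unitary matrices.\qed

\subsubsection{A Test for Rigidity.}

The following sufficient condition needs no genericity.

\begin{proposition}
\label{p.test}
Let $A$ be full, and put $\tilde A_u=A_u/|\det A_u|^{1/d}$. Suppose that
for every unit vector $\xi$ there is a loop $u$ with
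$\|\tilde A_u\xi\|<1$. Then $A$ is rigid.
\end{proposition}

\Pf By compactness, finitely many loops suffice and contract by a uniform
factor. Concatenating them gives $\inf_u\|\tilde A_u\xi\|=0$ for every
$\xi$, whereas $\|\tilde A_u\|\ge1$.

Suppose that (\ref{eq.cancel}) fails for some irreducible model of $p$.
Take $[\xi]\in\Omega_o$ and a basis $\eta_1,\ldots,\eta_d$ of covectors
with $[\eta_k]\in\Xi_o$. Since $[\eta_kA_u]$ lies in the compact set
$\overline\Xi_o$, we have $|\eta_kA_u\xi|\ge c\|\eta_kA_u\|$ for all $k$
and $u$. Hence $\|A_u\xi\|\ge c'\|A_u\|$, a contradiction. So every
irreducible model of $p$ factors. The converse was shown in
Theorem~\ref{t.graph} without using genericity.\qed

\medskip\noindent{\it Proof of Theorem~\ref{t.occur}.}
The full walks form an open set of full measure, and the condition of
Proposition~\ref{p.test} is open.

(a) It suffices to exhibit one walk that meets this condition. Choose
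$W_a\in U(d)$, $a\in\Sigma$, which generate a dense subgroup modulo
scalars \cite{Kuranishi51}. We may assume that $W_o$ is diagonal. Let
$V,V'\in U(n)$ have no zero entries, and put
\begin{equation}
U_{ba}=W_b\,\diag(V_{ba},\ldots,V_{ba},V'_{ba}).
\end{equation}
For $V'=V$ the matrices $\tilde A_u$ are unitary and, modulo scalars,
dense in $U(d)$, since a closed subsemigroup of a compact group is a
group. So finitely many of them suffice to move every unit vector to
within less than $1/20$ of a unit multiple of $\ve_d$. This remains true
for $V'$ close to $V$.

Choose such a $V'$ with $\theta=|V'_{oo}/V_{oo}|\in(1/2,1)$, and then $m$
with $\theta^m\in[1/4,1/2]$. The $m$th power of the normalized matrix of
the edge $o\to o$ is diagonal. It has norm $\theta^{-m/d}\le2$, and it
scales the length of $\ve_d$ by $\theta^{m(1-1/d)}\le2^{-1/2}$. So every
unit vector is mapped by some loop to a vector of norm at most
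$2^{-1/2}+2/20<1$.

(b) By compactness of the unit sphere there are finitely many nonempty
open sets in $GL_d(\C)$, stable under scalars, such that the condition
holds as soon as each of them contains some $A_u$. As $n\to\infty$, a
fixed corner of $\sqrt{nd}\,U$ converges in law to a matrix of independent
complex Gaussians \cite{PR04}. So, for $m$ fixed vertices $a\ne o$, the
matrices $nd\,U_{oa}U_{ao}$ converge to $m$ independent products of two
Gaussian matrices. Such a product falls into any nonempty open set with
positive probability. Let first $n$ and then $m$ tend to infinity.

(c) Let $V\in U(n)$ have no zero entries. The blocks
$U_{ba}=\ve_a\ve_b^*V$ form a unitary matrix. Let $\Omega$ be a small
neighbourhood of $\{[\ve_1],\ldots,[\ve_n]\}$ whose closure misses the
kernels of the rows of $V$. Every block maps $\overline\Omega$ into
$\Omega$, and this persists for nearby $U$. By Lemma~\ref{l.contract} and
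Proposition~\ref{p.classical}, all nearby full walks satisfy (C).\qed

\subsection{Conclusive Remarks}

For almost every unitary evolution, the stationary process of a measured
quantum random walk either has a finite classical explanation or
determines the walk, up to complex conjugation, inside every irreducible
finite-dimensional quantum explanation. Uniform exponential forgetting
separates the two cases.

These results concern exact equality of processes. Markov chains of high
order approximate any stationary process on windows of fixed length, so a
version for approximate equivalence has to involve the size of the
competing model. We have not proved one. We have also not determined for
which $d\ne n$ case (C) has positive measure, nor what replaces the
dichotomy on sparse graphs and for walks with singular blocks.

\end{document}
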